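\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\db}{\bar\delta}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}

\begin{document}

\title{Synchronization of Power Systems and Kuramoto Oscillators under Time-Varying Disturbances: The Sharp Worst-Case Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fluctuating power injection can desynchronize a network that would tolerate each of its values if that value were held constant. In this paper, we determine the worst case of this effect for first-order lossless power systems and non-uniform Kuramoto oscillators. Let $\eps$ bound the disturbance in the dual Laplacian norm, and let $\kappa$ be the ratio of the extreme nonzero eigenvalues of the damping-weighted Laplacian. Over all connected networks that start at an unloaded equilibrium and have line weights at least $a_{\min}$, the threshold for phase cohesiveness is $\eps=(4+o(1))\sqrt{a_{\min}/\log\kappa}$ as $\kappa\to\infty$. We also find the exact constant for loaded equilibria with line angles below $\pi/2$, and for smaller angle limits. In addition, we give two explicit criteria that hold for every $\kappa$. The first follows from either condition of Zhu and Hill and is exact for two buses. The second has the optimal logarithmic order. The analysis replaces a single Lyapunov function by the family of Moreau envelopes of the energy.
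\end{abstract}

\section{Introduction}
The angle stability of a power system is its ability to keep the bus angles together after faults and under fluctuating injections. For overdamped generators and droop-controlled inverters, the angle dynamics are those of non-uniform Kuramoto oscillators \cite{DB,SDB}. Their stability is classically assessed with energy functions \cite{BH}.

For constant injections, much is known about the existence of a phase-cohesive equilibrium. The linear test of \cite{DCB} is exact on trees. Rigorous tests for meshed networks follow from cutset projections \cite{JB} and, most recently, from line-wise error bounds for the DC approximation \cite{Bacic}. Certificates for a sudden loss of load are developed in \cite{Chertkov}.

Less is known when the injections keep varying. Zhu and Hill \cite{ZH} extended the algebraic connectivity condition of \cite{DB} to arbitrary bounded disturbances, and added a second condition for cohesiveness across lines. Both compare a norm of the disturbance with the smallest nonzero eigenvalue of a Laplacian-type matrix, so they deteriorate polynomially as the time scales of the network spread out. Lu and Atay \cite{LA} studied the stability of phase differences under time-varying frequencies and couplings. Lee et al.\ \cite{Lee} computed small-gain certificates for a second-order model from its impulse responses. These are numerical, use bus-wise disturbance bounds, and are not comparable with the algebraic criteria below. Periodic loads can also reduce the margin of a grid by resonance \cite{Desai}, a mechanism that is absent from the first-order model. To our knowledge, it was not known how much of the static margin survives arbitrary time variation, even in order of magnitude.

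The objective of this paper is to answer this question in the setting of \cite{ZH}. Let $\eps$ be the supremum over time of the dual Laplacian norm of the disturbance. Let $\kappa$ be the spectral ratio of the damping-weighted Laplacian, $a_{\min}$ the smallest line weight, and $R\le1/a_{\min}$ the largest effective resistance across a line. The contributions are as follows.

First, we find the exact worst-case threshold (Theorem \ref{thm:exact}). Suppose that the nominal line angles are at most $\db<\pi/2$ and that the system starts at its equilibrium. As $\kappa\to\infty$, the largest $\eps$ that keeps every line deviation below a given $\gamma\le\pi-2\db$, in all networks with these data, satisfies
\[
\frac{\eps^2\log\kappa}{a_{\min}}\longrightarrow 8\cos\db\,\bigl(\cos\db-\cos(\db+\gamma)-\gamma\sin\db\bigr).
\]
The case $\gamma=\pi-2\db$ is also the threshold for the loss of phase cohesiveness, and the limit is $16$ when $\db=0$. For $\gamma\le\pi/2-\db$, the same law holds with $1/R$ in place of $a_{\min}$. On this class of disturbances, the conditions of \cite{ZH} certify no more than $\eps=(R\kappa)^{-1/2}$.

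Second, we give explicit criteria. Theorem \ref{thm:I} applies whenever either condition of \cite{ZH} does, and its constant is optimal. Theorem \ref{thm:II} shows, for instance, that $R\eps^2(4+\log\kappa)<2$ suffices for any network that starts at an unloaded equilibrium. Third, we estimate the region of attraction in terms of $R$.

Several ideas come from elsewhere. For linear equations, the unbounded growth of the gain with $\kappa$ reflects Baillon's theorem on maximal regularity in the supremum norm \cite{Baillon,JSW}. Our use of Moreau envelopes \cite{Moreau} with a moving parameter is modelled on the moving reference points in last-iterate analyses of subgradient methods \cite{SZ,ZG}. The factor $1+\frac14\log(\cdot)$ already occurs in \cite{ZG}, for a different problem. The Hilbert--Schmidt condition that yields the exact constant is akin to strong self-concordance \cite{LLV}.

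Sections \ref{sec:model} and \ref{sec:coord} present the model and define the margins. Section \ref{sec:frame} develops the analysis framework, and Section \ref{sec:sync} applies it. Section \ref{sec:roa} treats the undisturbed system, Section \ref{sec:ex} gives an example, and Section \ref{sec:con} concludes. The longer proofs are in the Appendix.

\textbf{\textit{Notations.}} The graph is connected and undirected, with $n\ge2$ buses, line weights $a_e=a_{ij}>0$ and incidence matrix $B$. We put $A_v=\operatorname{diag}(a_e)$ and $L=BA_vB\T$. For $u\in\mathbb R^n$, $u_e=(B\T u)_e$ is the difference across line $e$. The effective resistance $R_{ij}$ is the least constant with $(u_i-u_j)^2\le R_{ij}\,u\T Lu$ for all $u$, and $R$ is its maximum over lines. The all-ones vector is $\mathbf 1$. Logarithms are natural.

\section{System Model and Problem Formulation}\label{sec:model}
We consider
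\begin{equation}\label{eq:model}
d_i\dot\theta_i=p_i^o+p_i(t)-\sum_{j=1}^n a_{ij}\sin(\theta_i-\theta_j),\qquad i=1,\dots,n,
\end{equation}
with real angles $\theta_i$, damping coefficients $d_i>0$ and scheduled injections $p_i^o$. The disturbance $p$ is bounded and measurable, and may vary arbitrarily fast. Let $D=\operatorname{diag}(d_i)$ and $d=\sum_id_i$. The following is assumed throughout.

\begin{ass}\label{ass:load}
For $p=0$, the system has an equilibrium $\theta^o$ with $|\theta^o_e|\le\db<\pi/2$ on every line.
\end{ass}

\begin{definition}[Phase Cohesiveness \cite{ZH}]
A solution is phase cohesive if $\sup_{t\ge0}\|B\T\theta(t)\|_\infty<\pi$.
\end{definition}

The frequency boundedness that is also required in \cite{ZH} holds automatically, since the right side of (\ref{eq:model}) is bounded. The problem is to decide which disturbances preserve phase cohesiveness.

\section{Coordinate Transformation and Disturbance Margins}\label{sec:coord}
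\subsection{Coordinate Transformation}
Let $\delta=\theta-\theta^o$. We use the potential energy
\[
V(\delta)=\sum_ea_e\phi_e(\delta_e),\qquad \phi_e(x)=\int_0^x\bigl(\sin(\theta_e^o+s)-\sin\theta^o_e\bigr)ds .
\]
For a line loaded at $\db$, the potential is
\[
\phi(x)=\cos\db-\cos(\db+x)-x\sin\db .
\]
It increases on $[0,\gamma_m]$, where $\gamma_m=\pi-2\db$, and $\phi^{-1}$ denotes its inverse there. Write $c_0=\cos\db$.

Equip $X=\{u:\mathbf 1\T Du=0\}$ with the inner product $\langle u,v\rangle=u\T Dv$ and its norm $|\cdot|$. Gradients and Hessians refer to this inner product. With
\[
u=\delta-\frac{\mathbf 1\T D\delta}{d}\mathbf 1,\qquad \tilde p=p-\frac{\mathbf 1\T p}{d}D\mathbf 1,\qquad f=D^{-1}\tilde p,
\]
we have $u_e=\delta_e$, and (\ref{eq:model}) gives
\begin{equation}\label{eq:flow}
\dot u=-\nabla V(u)+f(t).
\end{equation}
The operator $A=D^{-1}L$ is self-adjoint and positive on $X$. Let $\lambda$ and $\Lambda$ be its extreme eigenvalues, and let $\kappa=\Lambda/\lambda$. Define
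\begin{equation}\label{eq:norms}
(u,v)=\langle Au,v\rangle,\qquad \|u\|^2=(u,u),\qquad \|f\|_*^2=\langle A^{-1}f,f\rangle .
\end{equation}
Thus $\|u\|^2=\sum_ea_eu_e^2$ and $\|f\|_*^2=\tilde p\T L^\dagger\tilde p$.

\subsection{Disturbance Margins}
We measure the disturbance by
\[
\rho=\sup_t|f(t)|\qquad\text{and}\qquad\eps=\sup_t\|f(t)\|_* ,
\]
and call $\eps$ its size. Both are taken to be positive until Section \ref{sec:roa}. The quantity $\|f\|_*^2$ equals $\sum_eP_e^2/a_e$, where $P_e$ is the DC line flow caused by $\tilde p$. Note that $\eps\le\rho/\sqrt\lambda\le\sqrt\kappa\,\eps$.

\begin{definition}\label{def:margin}
Fix $\db$, $\gamma\in(0,\gamma_m]$ and $\bar\kappa\ge1$. Consider all networks with $a_{\min}\ge1$ and $\kappa\le\bar\kappa$ that satisfy Assumption \ref{ass:load}, started at $\delta(0)=0$. The margin $\eps^*(\gamma,\bar\kappa)$ is the supremum of the bounds on $\eps$ that guarantee $\|B\T\delta(t)\|_\infty<\gamma$ for all $t$, in all these networks and for all disturbances. The margin $\eps^*_{\rm sync}(\bar\kappa)$ is defined likewise, with phase cohesiveness as the requirement. The margin $\eps_R^*(\gamma,\bar\kappa)$ is defined like $\eps^*$, over the larger class with $R\le1$ in place of $a_{\min}\ge1$.
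\end{definition}

The normalization costs nothing. Multiplying (\ref{eq:model}) by $r>0$ leaves the solutions and $\kappa$ unchanged, multiplies $a_e$, $V$ and $\eps^2$ by $r$, and divides $R$ by $r$.

\section{Multiscale Stability Analysis Framework}\label{sec:frame}
In this section, $X$ is any finite-dimensional Euclidean space, and $A$ is self-adjoint with spectrum in $[\lambda,\Lambda]\subset(0,\infty)$. We keep $\kappa=\Lambda/\lambda$ and (\ref{eq:norms}), and study (\ref{eq:flow}) with $\|f(t)\|_*\le\eps$.

\begin{ass}\label{ass:V}
The set $\Omega\ni0$ is bounded, open and connected. The function $V$ is smooth near $\bar\Omega$, with $V(0)=0$, $0\le V<c$ in $\Omega$ and $V=c$ on $\partial\Omega$.
\end{ass}

Let $U$ be $V$ or an increasing smooth function of $V$, and suppose that $\nabla^2U\succ0$ on $\bar\Omega$. Then $\Omega$ is convex. Indeed, the pairs of points joined by a segment in $\Omega$ form a nonempty open subset of $\Omega\times\Omega$. This subset is also closed, because $U$ is largest at an endpoint of such a segment.

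\begin{definition}[Moreau Envelope \cite{Moreau}]
For $u\in\Omega$ and $\tau>0$, let
\[
U_\tau(u)=\min_{z\in\bar\Omega}\Bigl\{U(z)+\frac{|u-z|^2}{2\tau}\Bigr\},\qquad U_0=U .
\]
\end{definition}

The minimizer $z$ is unique, and it lies in $\Omega$ since $U(z)\le U(u)$. By the implicit function theorem it is smooth in $u$ and $\tau\ge0$, and
\begin{equation}\label{eq:moreau}
u=z+\tau g,\qquad \nabla U_\tau(u)=g,\qquad \partial_\tau U_\tau(u)=-\tfrac12|g|^2,\qquad\text{where } g=\nabla U(z).
\end{equation}
Roughly, $U_\tau$ is the energy held by the modes slower than $1/\tau$. The next lemma controls all these energies at once.

\begin{lemma}\label{lem:explicit}
Under Assumption \ref{ass:V}, suppose that $\nabla^2V\succeq mA$ on $\bar\Omega$ with $m>0$. Let $b=\eps^2(4+\log\kappa)/(8m)$. If $u(0)\in\Omega$ and $V(u(0))+b<c$, then $u$ stays in $\Omega$ and
\[
V(u(t))\le b+e^{-m\lambda t}V(u(0)).
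\]
\end{lemma}
\pf See Appendix. \eproof

This bound uses the worst curvature $m$ at every time scale. If the Hessian varies only by a bounded amount in the Hilbert--Schmidt norm, then the loss of curvature matters at few time scales, and $m$ disappears from the leading term. Below, $\|\cdot\|_\HS$ refers to the inner product $(\cdot,\cdot)$.

\begin{lemma}\label{lem:sharp}
Under Assumption \ref{ass:V}, let $K(u)=I-A^{-1}\nabla^2V(u)$. Suppose that $K(0)=0$ and that there are $C_0,m,M>0$ such that, for all $u,u'\in\bar\Omega$ and $v\in X$,
\begin{gather}
\|u\|\le C_0,\qquad \|K(u)-K(u')\|_\HS\le C_0\|u-u'\|,\label{eq:HS}\\
\langle\nabla^2V(u)v,v\rangle+M\langle\nabla V(u),v\rangle^2\ge m\|v\|^2 .\label{eq:quasi}
\end{gather}
Then there is a constant $C$, depending only on $c,C_0,m,M$, with the following property. Let $b=\frac18\eps^2\log\kappa+C\eps^{1/4}$. If $u(0)\in\Omega$ and $V(u(0))+b<c$, then $u$ stays in $\Omega$, $V(u(t))\le V(u(0))+b$ for all $t$, and $V(u(t))\le b$ for all large $t$.
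\end{lemma}
\pf See Appendix. \eproof

\section{Synchronization and Transient Stability Analysis}\label{sec:sync}
\subsection{Energy Function}
We return to the network. For $r\ge R$ and $0\le\gamma<\gamma_m$, let
\[
W(\gamma)=\{u\in X:\ \|B\T u\|_\infty\le\gamma,\ V(u)\le\phi(\gamma)/r\},\qquad\Theta(u)=\phi^{-1}(rV(u)).
\]

\begin{lemma}\label{lem:W}
Let $0<\gamma<\gamma_m$. The interior of $W(\gamma)$ satisfies Assumption \ref{ass:V} with $c=\phi(\gamma)/r$. For $u\in W(\gamma)$ and $\Theta=\Theta(u)$, we have $\|u\|\le\Theta/\sqrt r$, so that $|u_i-u_j|\le\Theta$ whenever $R_{ij}\le r$. Moreover,
\begin{equation}\label{eq:slope}
\|\nabla V(u)\|_*\ge\phi'(\Theta)/\sqrt r .
\end{equation}
\end{lemma}
\pf For $0\le x\le\gamma_m$ we have $\phi_e'(x)=2\sin(x/2)\cos(\theta^o_e+x/2)\ge\phi'(x)$. Since $\phi'$ is concave there and $\phi'(0)=0$, both $\phi'(x)/x$ and $\phi(x)/x^2$ are nonincreasing. Negative $x$ is handled by reversing the orientation of the line. Hence, for $|x|\le y<\gamma_m$,
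\begin{equation}\label{eq:line}
\phi_e(x)\ge\phi(|x|)\ge\frac{\phi(y)}{y^2}x^2,\qquad x\phi_e'(x)\ge\frac{\phi'(y)}{y}x^2,\qquad x\phi_e'(x)\ge\frac{y\phi'(y)}{\phi(y)}\phi_e(x).
\end{equation}
For the last inequality, take $x>0$ and write
\[
\frac{\phi_e(x)}{x\phi_e'(x)}=\int_0^1\frac{\sin(tx/2)}{\sin(x/2)}\exp\Bigl(\int_{tx/2}^{x/2}\tan(\theta_e^o+s)\,ds\Bigr)dt .
\]
The integrand does not decrease when $\theta^o_e$ is raised to $\db$ and then $x$ is raised to $y$.

Let $0\ne u\in W(\gamma)$ and $y=\|B\T u\|_\infty$. Then $V(u)\ge\phi(y)\|u\|^2/y^2\ge\phi(y)/r$, so $y\le\Theta$. Also, $V$ increases strictly along rays inside the box $\|B\T u\|_\infty\le\gamma$. Thus the interior of $W(\gamma)$ is star-shaped and consists exactly of its points with $V<c$.

Now apply (\ref{eq:line}) with $y=\Theta$. The first inequality gives $\|u\|^2\le\Theta^2/r$. The product of the other two, each summed over the lines, gives $\langle\nabla V(u),u\rangle^2\ge\phi'(\Theta)^2\|u\|^2/r$. This implies (\ref{eq:slope}). \eproof

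The energy is convex while all line angles are below $\pi/2$; see, e.g., \cite{DLC}. To reach the threshold for cohesiveness we need (\ref{eq:quasi}) beyond that region.

\begin{lemma}\label{lem:quasi}
Let $a_{\min}\ge1$, $r=1$ and $0<\gamma<\gamma_m$. Then (\ref{eq:quasi}) holds on $W(\gamma)$, with $m,M>0$ depending only on $\gamma$ and $\db$.
\end{lemma}
\pf See Appendix. \eproof

\subsection{Synchronization Criterion I}
The first criterion compares the network with a two-bus system.

\begin{theorem}\label{thm:I}
Let $r\ge R$, and suppose that
\begin{equation}\label{eq:I}
\nu:=\rho\sqrt{r/\lambda}<1-\sin\db .
\end{equation}
Put $\gamma_{\min}=\arcsin(\nu+\sin\db)-\db$ and $\gamma_{\max}=\gamma_m-\gamma_{\min}$. For every $\gamma\in[\gamma_{\min},\gamma_{\max})$:
\begin{itemize}
\item[A.] (Energy Perspective) $W(\gamma)$ is positively invariant, and solutions in it satisfy $\limsup_{t\to\infty}\Theta(u(t))\le\gamma_{\min}$.
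\item[B.] (Angle Perspective) These solutions are phase cohesive. Whenever $R_{ij}\le r$, they satisfy $|\delta_i-\delta_j|\le\gamma$ for all $t$ and $\limsup_{t\to\infty}|\delta_i-\delta_j|\le\gamma_{\min}$.
\end{itemize}
\end{theorem}
\pf We have $\dot V\le-|\nabla V|(|\nabla V|-\rho)$, and $|\nabla V|\ge\sqrt{\lambda/r}\,\phi'(\Theta)$ by (\ref{eq:slope}). Since $\phi'>\nu$ on $(\gamma_{\min},\gamma_{\max})$, it follows that
\[
\dot\Theta\le-\lambda\bigl(\phi'(\Theta)-\nu\bigr)<0
\]
almost everywhere while $\Theta$ lies in that interval. This proves A, and B follows from Lemma \ref{lem:W}. \eproof

For two buses with nominal angle $\db$, $r=R$ and a constant disturbance directed along the nominal flow, the line deviation obeys $\dot x=-\lambda(\phi'(x)-\nu)$. Hence none of $1-\sin\db$, $\gamma_{\min}$ and $\gamma_{\max}$ can be improved.

\begin{remark}\label{rem:ZH}
In our notation, the two conditions of \cite[Section V]{ZH} ask that, for some $\gamma\in(0,\gamma_m)$,
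\begin{align}
\lambda_2(L)\,\phi'(\gamma)&>\frac nd\Bigl(\frac{\max d_id_j}{\min d_id_j}\Bigr)^{1/2}\sup_t\|\operatorname{diag}(d_id_j)B_c\T f\|_2,\label{eq:ZH1}\\
\lambda_s\,\gamma\,\bigl(\phi'(\gamma)/\gamma\bigr)^{5/2}&>\Bigl(\frac{a_{\max}}{a_{\min}}\Bigr)^{3/2}\sup_t\|A_vB\T f\|_2,\label{eq:ZH2}
\end{align}
respectively. Here $B_c$ is the incidence matrix of the complete graph, the extrema are over $i\ne j$, and $\lambda_s$ is the least nonzero eigenvalue of $A_vB\T D^{-1}BA_v$. Each condition implies (\ref{eq:I}), because $\phi'\le1-\sin\db$.

For (\ref{eq:ZH1}), take $r=\max_{i,j}R_{ij}\le2/\lambda_2(L)$ and put $\Delta=\max d_id_j$. The identity $\sum_{i<j}d_id_j(v_i-v_j)^2=d|v|^2$ on $X$ shows that $\lambda\ge d\lambda_2(L)/(n\Delta)$. It also shows that the right side of (\ref{eq:ZH1}) is at least $n\rho\sqrt{\Delta/d}$. Therefore $\nu<\sqrt{2/n}\,\phi'(\gamma)$.

For (\ref{eq:ZH2}), take $r=R$. We have $\lambda_s\le a_{\max}\lambda$, $\|A_vB\T f\|_2^2\ge a_{\min}\lambda|f|^2$ and $\phi'(\gamma)\le\gamma$. Therefore $\nu<\sqrt{a_{\min}R}\,\phi'(\gamma)\le\phi'(\gamma)$.
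\end{remark}

\subsection{Synchronization Criterion II}
A disturbance of size $\eps$ can have $\rho=\sqrt\Lambda\,\eps$. For it, (\ref{eq:I}), and hence each condition of \cite{ZH}, requires $R\eps^2\kappa<1$. The second criterion replaces $\kappa$ by its logarithm.

\begin{theorem}\label{thm:II}
Let $r=R$, $0<\gamma<\pi/2-\db$, $m=\cos(\gamma+\db)$ and $b=\eps^2(4+\log\kappa)/(8m)$. Suppose that $u(0)\in W(\gamma)$ and $V(u(0))+b<\phi(\gamma)/R$. Then:
\begin{itemize}
\item[A.] (Energy Perspective) $V(u(t))\le b+e^{-m\lambda t}V(u(0))$ for all $t$.
\item[B.] (Angle Perspective) $\|B\T\delta(t)\|_\infty<\gamma$ for all $t$, and $\limsup_{t\to\infty}\|B\T\delta\|_\infty\le\phi^{-1}(Rb)$.
\end{itemize}
\end{theorem}
\pf On $W(\gamma)$ we have $\phi_e''\ge m$ for every line, so $\nabla^2V\succeq mA$. Apply Lemmas \ref{lem:explicit} and \ref{lem:W}. \eproof

For $\db=0$, $\gamma=\pi/3$ and $\delta(0)=0$, the condition reads $R\eps^2(4+\log\kappa)<2$.

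\subsection{The Sharp Threshold}
We now remove the factor $m$ and extend the range of angles.

\begin{theorem}\label{thm:III}
Suppose that either $r=R$ and $0<\gamma<\pi/2-\db$, or $r=1/a_{\min}$ and $0<\gamma<\gamma_m$. There is a constant $C$, depending only on $\gamma$ and $\db$, with the following property. Let
\[
b=\frac{\eps^2\log\kappa}{8\cos\db}+\frac Cr(r\eps^2)^{1/8}.
\]
If $u(0)\in W(\gamma)$ and $V(u(0))+b<\phi(\gamma)/r$, then:
\begin{itemize}
\item[A.] (Energy Perspective) $V(u(t))\le V(u(0))+b$ for all $t$, and $V(u(t))\le b$ for large $t$.
\item[B.] (Angle Perspective) $\|B\T\delta(t)\|_\infty<\gamma$ for all $t$, and $\|B\T\delta(t)\|_\infty\le\phi^{-1}(rb)$ for large $t$. In particular, the solution is phase cohesive.
\end{itemize}
\end{theorem}
\pf Rescale so that $r=1$. We apply Lemma \ref{lem:sharp} with $A^o=\nabla^2V(0)$ in place of $A$, so that $K(0)=0$. This operator corresponds to the weights $a_e^o=a_e\cos\theta_e^o\in[c_0a_e,a_e]$. Its spectral ratio is at most $\kappa/c_0$, and its dual norm of $f$ is at most $\eps/\sqrt{c_0}$. Its norm $\|\cdot\|_o$ is at most $\|\cdot\|$, hence at most $\pi$ on $W(\gamma)$.

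Inequality (\ref{eq:quasi}) follows from $\phi_e''\ge\cos(\gamma+\db)$ in the first case, and from Lemma \ref{lem:quasi} in the second.

It remains to check the Hilbert--Schmidt bound. The quadratic form of $K(u)-K(u')$ is $v\mapsto\sum_ea_e^ok_ev_e^2$, where $|k_e|\le|u_e-u'_e|/c_0$. The map $v\mapsto(\sqrt{a_e^o}\,v_e)_e$ is an isometry from $(X,\|\cdot\|_o)$ onto a subspace. Let $\Pi$ be the orthogonal projection onto that subspace. The entry $\Pi_{ee}$ is $a_e^o$ times the effective resistance across $e$ for the weights $a^o$, so $\Pi_{ee}\le a_e^o/c_0$. Therefore
\[
\|K(u)-K(u')\|_\HS^2=\|\Pi\operatorname{diag}(k_e)\Pi\|_\HS^2\le\sum_ek_e^2\Pi_{ee}\le c_0^{-3}\|u-u'\|_o^2 .
\]
Lemma \ref{lem:sharp} now gives A. The extra term $\eps^2\log(1/c_0)/(8c_0)$ is absorbed into $C\eps^{1/4}$, since the hypothesis forces $\eps\le1$ when $C$ is large. Statement B follows from Lemma \ref{lem:W}. \eproof

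The leading term of $b$ is attained by paths in which one weak line feeds a chain of buses with rapidly growing damping. The disturbance travels from the slow end of the chain toward the weak line, and gradually concentrates a fixed angle difference on that line.

\begin{proposition}\label{prop:path}
Fix $\db$ and $\Gamma\in(0,\gamma_m]$. As $\eps\to0$, there are path networks with $a_{\min}=R=1$, all nominal line angles equal to $\db$, and
\[
\log\kappa\le\bigl(8c_0\phi(\Gamma)+o(1)\bigr)\eps^{-2},
\]
in which a disturbance of size at most $(1+o(1))\eps$ drives the deviation of one line from $\delta(0)=0$ to $\Gamma-o(1)$. If $\Gamma=\gamma_m$, the disturbance can be chosen so that the angle across this line exceeds $\pi$.
\end{proposition}
\pf See Appendix. \eproof

\begin{theorem}[Sharp Threshold]\label{thm:exact}
Fix $\db\in[0,\pi/2)$. As $\bar\kappa\to\infty$, the margins of Definition \ref{def:margin} satisfy:
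\begin{itemize}
\item[A.] $\eps^*(\gamma,\bar\kappa)^2\log\bar\kappa\to8\cos\db\,\phi(\gamma)$ for every $\gamma\in(0,\pi-2\db]$.
\item[B.] $\eps_R^*(\gamma,\bar\kappa)^2\log\bar\kappa\to8\cos\db\,\phi(\gamma)$ for every $\gamma\in(0,\pi/2-\db]$.
\item[C.] $\eps^*_{\rm sync}(\bar\kappa)^2\log\bar\kappa\to8\cos\db\,\bigl(2\cos\db-(\pi-2\db)\sin\db\bigr)$. In particular, $\eps^*_{\rm sync}(\bar\kappa)\sim4/\sqrt{\log\bar\kappa}$ when $\db=0$.
\end{itemize}
\end{theorem}
\pf In C, put $\gamma=\gamma_m$, so that the stated limit is again $8c_0\phi(\gamma)$. Fix $0<\gamma'<\gamma$ and $\alpha\in(0,1)$.

Suppose that $\eps^2\log\bar\kappa\le(1-\alpha)8c_0\phi(\gamma')$. Then $\eps\to0$ as $\bar\kappa\to\infty$. Since $r\le1$, Theorem \ref{thm:III} applies with $\gamma'$, for large $\bar\kappa$, to every network in the class. Letting $\alpha\to0$ and $\gamma'\to\gamma$ gives the lower bounds.

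For the upper bounds, choose $\Gamma\in(\gamma,\gamma_m]$ if $\gamma<\gamma_m$, and $\Gamma=\gamma_m$ otherwise. Apply Proposition \ref{prop:path} with $\eps^2=(1+\alpha)8c_0\phi(\Gamma)/\log\bar\kappa$. For large $\bar\kappa$, the resulting path has $\kappa\le\bar\kappa$ and violates the requirement. Let $\alpha\to0$ and $\Gamma\to\gamma$. \eproof

\begin{remark}
On these paths, each value of the disturbance, if held constant, would change every steady-state line flow by at most a fraction $(1+o(1))\eps$ of the line capacity. So checking the instantaneous power flow, even exactly and with any fixed safety factor, cannot certify synchronization of all networks under time-varying injections.
\end{remark}

\section{Extension to the Undisturbed Case: Region of Attraction}\label{sec:roa}
\begin{corollary}
Let $p=0$. Every solution with $\|B\T\delta(0)\|_\infty<\gamma_m$ and $V(\delta(0))<\phi(\gamma_m)/R$ converges to the equilibrium subspace $\mathbb R\mathbf 1$.
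\end{corollary}
\pf The initial state lies in $W(\gamma)$, with $r=R$, for some $\gamma<\gamma_m$. The proof of Theorem \ref{thm:I} with $\nu=0$ gives $\dot\Theta\le-\lambda\phi'(\Theta)$, so $\Theta\to0$. \eproof

The level obtained for this energy function in \cite[Section VI]{ZH} has the form $a_{\min}\gamma\phi'(\gamma)/2$. By concavity of $\phi'$, it is at most $a_{\min}\phi(\gamma)\le\phi(\gamma_m)/R$. On an unloaded tree, our level $2a_{\min}$ is the energy of an unstable equilibrium, so it cannot be raised.

\section{Example}\label{sec:ex}
Consider an unloaded path of $n$ buses with unit weights and unit damping, started at equilibrium. The disturbance injects $q(t)$ at one end of an interior line and withdraws it at the other end. Then $R=1$, $\lambda=4\sin^2(\pi/2n)$, $\kappa=\cot^2(\pi/2n)$, $\eps=\sup|q|$ and $\rho=\sqrt2\,\eps$. The certified amplitudes follow directly from the formulas above.

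\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Condition & Bound on $\sup|q|$ & Value for $n=1000$\\ \hline
(\ref{eq:ZH1}), from \cite{ZH} & $\lambda/\sqrt{2n}$ & $2.2\times10^{-7}$\\
(\ref{eq:ZH2}), from \cite{ZH} & $\approx0.65\,\lambda/\sqrt6$ & $2.6\times10^{-6}$\\
Theorem \ref{thm:I} & $\sqrt{\lambda/2}$ & $2.2\times10^{-3}$\\
Theorem \ref{thm:II} & $\sqrt{2/(4+\log\kappa)}$ & $0.34$\\ \hline
\end{tabular}
\end{center}

A constant $q>1$ exceeds the capacity of the line and destroys synchronization. For $n=1000$, Theorem \ref{thm:II} is therefore within a factor of three of the true limit.

\section{Conclusion}\label{sec:con}
We determined the asymptotically exact worst-case threshold for synchronization of first-order lossless networks under time-varying disturbances, and gave explicit criteria for every $\kappa$. The threshold is sharp over a class of networks, and the extremal paths have widely different damping coefficients. A particular network may tolerate more. We have not shown that $R$ can replace $1/a_{\min}$ in Statement C of Theorem \ref{thm:exact}. Since $\phi(\gamma_m)=2\phi(\gamma_m/2)$, Statements B and C determine that version of the threshold only within an asymptotic factor $\sqrt2$.

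\appendix

\noindent\textbf{Proof of Lemma \ref{lem:explicit}:}
Define
\[
\beta(\tau)=\max_{\lambda\le\mu\le\Lambda}\frac{\eps\sqrt\mu}{1+m\mu\tau},\qquad b(\tau)=\frac12\int_\tau^\infty\beta(s)^2ds .
\]
The maximizer is $\Lambda$, $1/(m\tau)$ or $\lambda$, according as $m\tau$ lies below, inside or above $[1/\Lambda,1/\lambda]$. Hence $b(0)=\frac{\eps^2}{2m}(\frac12+\frac14\log\kappa+\frac12)=b$.

Use (\ref{eq:moreau}) with $U=V$. Strong convexity gives $V(z)\le|g|^2/(2m\lambda)$, so
\[
m\lambda V_\tau=m\lambda\bigl(V(z)+\tfrac\tau2|g|^2\bigr)\le-(1+m\lambda\tau)\,\partial_\tau V_\tau .
\]
Thus $V_\tau\le V/(1+m\lambda\tau)$.

Fix $\zeta>0$ and an interval $[0,T]$ on which $u\in\Omega$. Put $v(t)=e^{-m\lambda t}V(u(0))$ and
\[
Z(t,\tau)=V_\tau(u(t))-b(\tau)-\frac{v(t)}{1+m\lambda\tau}-\zeta(1+t).
\]
Then $Z<0$ at $t=0$, and $Z<0$ for large $\tau$ uniformly in $t$. Suppose that $Z$ is not always negative. Then there is a first time $t>0$ at which $\max_{\tau\ge0}Z=0$. At a maximizing $\tau$ we have $\partial_\tau Z\le0$, that is,
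\begin{equation}\label{eq:touch}
|g|^2-\beta^2\ge\frac{2m\lambda v(t)}{(1+m\lambda\tau)^2}.
\end{equation}
In particular $g\neq0$. Put $\mu=\|g\|^2/|g|^2\in[\lambda,\Lambda]$. Since $u-z=\tau g$, we have $\langle g,\nabla V(u)\rangle\ge|g|^2+m\tau\|g\|^2$. The upper left derivative of $V_\tau(u(\cdot))$ at $t$ is therefore at most
\[
\eps\|g\|-|g|^2-m\tau\|g\|^2\le(1+m\mu\tau)|g|(\beta-|g|)\le\tfrac12(1+m\mu\tau)(\beta^2-|g|^2)\le-\frac{m\lambda v(t)}{1+m\lambda\tau},
\]
where the last step uses (\ref{eq:touch}). So the upper left derivative of $Z(\cdot,\tau)$ is at most $-\zeta$. This is impossible, as $Z<0$ before time $t$.

Taking $\tau=0$ and $\zeta\to0$ gives the stated bound on $[0,T]$. The bound keeps $u$ away from $\partial\Omega$, so it holds for all time. \eproof

\noindent\textbf{Proof of Lemma \ref{lem:sharp}:}
Constants in $O(\cdot)$ depend only on $c,C_0,m,M$, and vector errors are measured in $\|\cdot\|$. By taking $C$ large we may assume $\eps\le1/2$. The hypothesis also gives $\eps^2\log\kappa<8c$.

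\emph{Step 1: Convexification.} Let $\chi=e^{MV}$ and $U=\chi/M$. By (\ref{eq:quasi}), $\nabla^2U\succeq mA$, so $\Omega$ is convex. We have $A^{-1}\nabla^2U=\chi(I-\tilde K)$, where
\[
\tilde Kv=Kv-M\langle\nabla V,v\rangle A^{-1}\nabla V .
\]
The operator $\tilde K$ is self-adjoint for $(\cdot,\cdot)$. By (\ref{eq:HS}), it is bounded and Lipschitz on $\Omega$ in $\|\cdot\|_\HS$, with constants $O(1)$. The same holds for $\chi$, and for $A^{-1}\nabla U$ in $\|\cdot\|$. Change time by $dt=\chi(u)\,ds$. Then
\[
du/ds=-\nabla U(u)+\chi(u)f .
\]

\emph{Step 2: A moving envelope.} Suppose that $u\in\Omega$ for $0\le s\le T$. Put $\tau=\eps/\Lambda+2(T-s)$, and consider only those $s\in[0,T]$ with $\tau\le1/(\eps\lambda)$. The variable $\sigma=-\frac12\log\tau$ then ranges over an interval $J$ with
\[
|J|\le\tfrac12\log(\kappa/\eps^2)=O(\eps^{-2}).
\]
Primes denote $d/d\sigma=\tau\,d/ds$, and identities hold almost everywhere. Let $E=U_\tau(u)$, with minimizer $z$, and put
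\[
w=u-z=\tau\nabla U(z),\qquad q=A^{-1}\bigl(\chi(u)f-\nabla U(u)+\nabla U(z)\bigr).
\]
Then $\tau'=-2\tau$, $u'=\tau Aq-w$ and $\|q\|=O(\eps+\|w\|)$. With $C_1=e^{Mc}/m$, (\ref{eq:moreau}) gives
\begin{equation}\label{eq:E}
E'=(q,w)\le m\|w\|\bigl(C_1\eps-\|w\|\bigr).
\end{equation}
As $E$ is bounded and $\eps^2|J|=O(1)$, this implies $\int_J\|w\|^2=O(1)$.

Differentiating $u=z+\tau\nabla U(z)$ gives $(I+\tau H)z'=\tau Aq+w$, where $H=\nabla^2U(z)$. The vector $y=(I+\tau H)^{-1}\tau Aq$ satisfies $m\|y\|^2\le(q,y)$. Also, $(I+\tau H)^{-1}$ is a contraction for the norm $\langle H\cdot,\cdot\rangle^{1/2}$, which is uniformly equivalent to $\|\cdot\|$. Hence
\begin{equation}\label{eq:z}
\|z'\|=O(\eps+\|w\|),\qquad\int_J\|z'\|^2=O(1).
\end{equation}

\emph{Step 3: Removing the fast modes.} Let $Q=(I+\eps\tau A)^{-1}$ and $Y=\frac\eps2(Qw,w)$. We have $Q'=2Q(I-Q)$, $w'=\tau Aq-w-z'$ and $\eps\tau AQ=I-Q$. Therefore
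\[
Y'=(q,(I-Q)w)+O(\eps^3+\eps\|w\|^2).
\]
Put $F=E-\min\{Y,C_1^2\eps^3/2\}$. Where $Y\ge C_1^2\eps^3/2$, we have $\|w\|\ge C_1\eps$, and so $F'=E'\le0$ by (\ref{eq:E}). Elsewhere,
\[
\|Q^{1/2}w\|\le C_1\eps,\qquad F'=(q,Qw)+O(\eps^3+\eps\|w\|^2).
\]
We estimate $(q,Qw)$ in this second case. Taylor expansion at $z$ gives
\[
q=\chi(z)\bigl(A^{-1}f-w+\tilde K(z)w\bigr)+O(\eps\|w\|+\|w\|^2).
\]
The main term satisfies
\[
(A^{-1}f-w,Qw)\le\eps\|Q^{1/2}w\|-\|Q^{1/2}w\|^2\le\eps^2/4 .
\]
For the term with $\tilde K$, write $w=\tau A\zeta$, where $\zeta=A^{-1}\nabla U(z)=O(1)$. Then
\[
Qw=G\,Q^{1/2}(w+\eps\zeta),\qquad G=Q^{1/2}\tau A(\tau A+\eps I)^{-1}.
\]
Hence $(\tilde K(z)w,Qw)=O(\eps k\|w\|)$ with $k=\|\tilde K(z)G\|_\HS$.

Finally, $\chi(z)=MU(z)\le ME=MF+O(\eps^3)$. So in both cases
\begin{equation}\label{eq:F}
F'\le\tfrac14M\eps^2F+O\bigl(\eps^3+\eps\|w\|^2+\eps k\|w\|\bigr).
\end{equation}

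\emph{Step 4: The nonlinear term is small on average.} For a fixed operator $K_0$, expansion in an eigenbasis of $A$ gives
\[
\int_J\|K_0G\|_\HS^2\,d\sigma\le\frac12\|K_0\|_\HS^2\int_0^\infty\frac{y\,dy}{(y+\eps)^2(1+\eps y)}=O\bigl(\|K_0\|_\HS^2\log(1/\eps)\bigr).
\]
Divide $J$ into $O(\eps^{-4/3})$ intervals of length at most $\eps^{-2/3}$. On each of them, let $z_0$ be the initial value of $z$, and take $K_0=\tilde K(z_0)$. Since $0\preceq G\preceq I$, we have $k\le\|K_0G\|_\HS+O(\|z-z_0\|)$. On the same interval, $\int\|z-z_0\|^2\le\eps^{-4/3}\int\|z'\|^2$. Summing and using (\ref{eq:z}) gives
\[
\int_Jk^2=O\bigl(\eps^{-4/3}\log(1/\eps)\bigr).
\]
By the Cauchy--Schwarz inequality, the error in (\ref{eq:F}) has integral $O(\eps^{1/3}\sqrt{\log(1/\eps)})=O(\eps^{1/4})$.

\emph{Step 5: The endpoints.} At the end of $J$ we have $\tau=\eps/\Lambda$, and convexity gives $U(u)-E\le\frac\tau2|\nabla U(u)|^2=O(\eps)$. At the beginning of $J$, either $s=0$ and $E\le U(u(0))$, or $\tau=1/(\eps\lambda)$ and
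\[
E\le U(0)+\tfrac12\eps\lambda|u|^2=U(0)+O(\eps).
\]
Apply Gronwall's inequality to (\ref{eq:F}) and take logarithms, using $MU\ge1$. At $s=T$ this yields
\[
V(u)\le V(u(0))+\tfrac14\eps^2|J|+O(\eps^{1/4})\le V(u(0))+b .
\]
When $T\ge1/(2\eps\lambda)$, the second alternative holds and $V(u(0))$ may be omitted. The bound keeps $u$ away from $\partial\Omega$, so $T$ is arbitrary. \eproof

\noindent\textbf{Proof of Lemma \ref{lem:quasi}:}
We may assume $\gamma>\gamma_m/2$, since $W(\gamma)$ increases with $\gamma$. Put $c_1=\phi(\gamma_m/2)$. Because $\phi'(\gamma_m-x)=\phi'(x)$, we have $\phi(\gamma_m-x)=2c_1-\phi(x)$. So $\phi(\gamma)=2c_1-2\eta$ with $0<\eta<c_1/2$.

Express force and stiffness as functions of the energy $y\in[0,2c_1]$, by $\mathsf s=\phi'\circ\phi^{-1}$ and $\mathsf c=\phi''\circ\phi^{-1}$. Then $\mathsf c$ decreases, and
\[
\mathsf s(y)^2=2\int_0^y\mathsf c,\qquad\mathsf s(2c_1-y)=\mathsf s(y),\qquad\mathsf c(2c_1-y)=-\mathsf c(y).
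\]
On $[0,c_1)$ put $\psi=\mathsf s^2/\mathsf c$. Its derivative $2+\mathsf s\sin(\db+\phi^{-1}(y))/\mathsf c^2$ is positive and increasing. Thus $\psi$ is increasing and convex, with $\psi(0)=0$.

Fix $u\in W(\gamma)$, and orient the lines so that $u_e\ge0$. Let $y_e=\phi_e(u_e)$, and define $\mathsf s_e,\mathsf c_e$ on $[0,y_e]$ from $\phi_e$ in the same way. By (\ref{eq:line}), $\phi_e^{-1}\le\phi^{-1}$. Hence $\mathsf c_e\ge\mathsf c$, and by integration $\mathsf s_e\ge\mathsf s$. For $0<y<c_1$ it follows that
\[
(\log\mathsf c_e)'=-\frac{\tan(\theta^o_e+\phi_e^{-1}(y))}{\mathsf s_e}\ge-\frac{\tan(\db+\phi^{-1}(y))}{\mathsf s}=(\log\mathsf c)' .
\]
So $\mathsf c_e/\mathsf c$ is nondecreasing, and
\begin{equation}\label{eq:psi}
\frac{\mathsf s_e(y)^2}{\mathsf c_e(y)}=2\int_0^y\frac{\mathsf c_e(y')}{\mathsf c_e(y)}\,dy'\le\psi(y)\qquad(y<c_1).
\end{equation}

If all $y_e\le c_1-\eta$, then $\nabla^2V(u)\succeq\mathsf c(c_1-\eta)A$ and we are done. Otherwise, some line, say line $1$, has $y_1>c_1-\eta$. Put $y=2c_1-2\eta-y_1\in[0,c_1-\eta)$. Since all weights are at least $1$, we have $\sum_{e\ne1}a_ey_e\le y$ and $y_e\le y$ for $e\neq1$.

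Let $\langle\nabla V(u),v\rangle=0$, and put
\[
T=\sum_{e\ne1}a_e\phi_e''(u_e)v_e^2\ge\mathsf c(c_1-\eta)\sum_{e\ne1}a_ev_e^2 .
\]
The Cauchy--Schwarz inequality, (\ref{eq:psi}) and the convexity of $\psi$ give
\[
\bigl(a_1\phi_1'(u_1)v_1\bigr)^2=\Bigl(\sum_{e\neq1}a_e\phi_e'(u_e)v_e\Bigr)^2\le T\sum_{e\ne1}a_e\psi(y_e)\le T\psi(y).
\]
Moreover, $\phi_1'(u_1)\ge\mathsf s(y+2\eta)$ and $\phi_1''(u_1)\ge-\mathsf c(y+2\eta)$. Hence $a_1v_1^2\le T\psi(y)/\mathsf s(y+2\eta)^2$, and
\[
\langle\nabla^2V(u)v,v\rangle\ge T\Bigl(1-\frac{\psi(y)\max\{\mathsf c(y+2\eta),0\}}{\mathsf s(y+2\eta)^2}\Bigr).
\]
The bracket is continuous in $y\in[0,c_1-\eta]$. It is positive, since it equals $1$ or $1-\psi(y)/\psi(y+2\eta)$. Also $\|v\|^2\le CT$. Thus the Hessian form is at least $m'\|v\|^2$ on such $v$, where $C$ and $m'>0$ depend only on $\gamma,\db$.

Finally, $c_1-\eta<V(u)\le2c_1-2\eta$, so (\ref{eq:slope}) bounds $\|\nabla V(u)\|_*$ from below. A general $v$ is the sum of a vector as above and a vector of norm $|\langle\nabla V(u),v\rangle|/\|\nabla V(u)\|_*$. Since $-A\preceq\nabla^2V\preceq A$, Young's inequality gives (\ref{eq:quasi}). \eproof

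\noindent\textbf{Proof of Proposition \ref{prop:path}:}
Put $\eta=\eps^{3/2}$ and $\omega_0=4\log(1/\eps)$. Constants depend only on $\Gamma$ and $\db$. Call a quantity \emph{moderate} if it lies between $\eps^C$ and $\eps^{-C}$ for a constant $C$.

\emph{Step 1: A slowly varying profile.} For $0<x<\Gamma$ let
\[
s=\phi'(x),\qquad\ell=\frac{\Gamma-x}{s},\qquad\omega=\log\frac{\Gamma-x}{x}.
\]
Strict concavity of $\phi'$ gives $-s^2\,d\ell/dx=\phi'(x)+(\Gamma-x)\phi''(x)>\phi'(\Gamma)\ge0$. So $\ell$ increases with $\omega$, and integration by parts gives $\int s^2\,|d\ell|=2\phi(\Gamma)$. Introduce a variable $\xi$ by
\[
\frac{d\xi}{d\omega}=\frac{4c_0s^2}{\eps^2}\frac{d\ell}{d\omega}+\frac1\eta,\qquad\xi=0\ \text{at}\ \omega=-2\omega_0 .
\]
From now on $x,s,\ell,\omega$ are functions of $\xi$, and $\ell'=d\ell/d\xi$.

As functions of $x$, the quantities $s$, $\ell$ and $d\ell/d\omega$ are positive on $(0,\Gamma)$ and meromorphic near $[0,\Gamma]$. Since $dx/d\omega=-x(\Gamma-x)/\Gamma$, their logarithmic derivatives in $\omega$ are bounded. The same is then true of $d\xi/d\omega$. As $d\omega/d\xi\le\eta$, we obtain
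\begin{equation}\label{eq:slow}
\frac{d\log s}{d\xi}=O(\eta),\qquad\frac{\ell'(\xi_1)}{\ell'(\xi_2)}=1+O\bigl(\eta e^{|\xi_1-\xi_2|/4}\bigr),\qquad\ell'=O(\eta\ell),\qquad4c_0s^2\ell'\le\eps^2 .
\end{equation}
Also $s\le1$ and $s\ell\le\pi$. The range $|\omega|\le2\omega_0$ corresponds to $0\le\xi\le S$, where
\[
S\le8c_0\phi(\Gamma)\eps^{-2}+4\omega_0/\eta=\bigl(8c_0\phi(\Gamma)+o(1)\bigr)\eps^{-2}.
\]
On this range $s$, $\ell$ and $\ell'$ are moderate.

\emph{Step 2: The network.} Choose a moderate mesh $h=S/N$ with $h\le\eta$ and $h\ell'\le\eta$ on $[0,S]$. Put $\xi_k=kh$ and $N_0=\lceil\ell(0)/\eta\rceil$. The path consists of a bus $*$ followed by the buses $-N_0,\dots,N$. The \emph{weak line} joins $*$ to $-N_0$ and has weight $1$. For $k>-N_0$, line $k$ joins $k-1$ to $k$ and has weight $a_k=1/(c_0r_k)$. The values of $r_k$ and $d_k$ are
\[
r_k=\ell(\xi_k)-\ell(\xi_{k-1}),\quad d_k=\frac{he^{\xi_k}}{\ell'(\xi_k)}\quad(k\ge1),\qquad\qquad r_k=\frac{\ell(0)}{N_0},\quad d_k=1\quad(k\le0).
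\]
The damping $d_*\ge1$ is chosen later. Let $\theta^o$ increase by $\db$ along each line, and choose $p^o$ to make it an equilibrium. Since $r_k=O(\eta)$, we have $a_{\min}=R=1$.

Gershgorin's theorem gives $\Lambda\le\eps^{-C}$. For $v\in X$,
\[
|v|^2\le\sum_{k\neq*}d_k(v_k-v_*)^2\le\Bigl(\sum_{k\ne*}d_k\Bigr)\Bigl(\sum_e\frac1{a_e}\Bigr)\|v\|^2 .
\]
So $\lambda\ge\eps^Ce^{-S}$, and $\log\kappa\le S+O(\log(1/\eps))$ for every $d_*\geq1$. This is the required bound on $\kappa$.

\emph{Step 3: The trajectory.} Up to a shift of time, let $t=-e^\sigma$, where $\sigma$ decreases through the values of $\xi$ with $|\omega|\le\omega_0$. Thus $\omega_0/\eta\le\sigma\le S-\omega_0/\eta$. Below, $x,s,\ell,\ell'$ without arguments are evaluated at $\sigma$. Put $y_k=e^{\xi_k-\sigma}$ for $k\ge1$, and $y_k=0$ for $k\le0$. With $\Psi(y)=(1-2y)e^{-y}$, prescribe
\[
\delta_*=0,\qquad\delta_N=\Gamma,\qquad\delta_k-\delta_{k-1}=r_k\,s\,\Psi(y_k)\quad(k>-N_0).
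\]
Define $p=D\dot\delta+\partial V/\partial\delta$, so that this is an exact solution of (\ref{eq:model}). Neither $\delta$ nor $p$ depends on $d_*$.

We estimate sums by integrals in $\xi$, using (\ref{eq:slow}), $h\le\eta$ and $d\xi=dy/y$. The functions $\Psi$, $\Psi'$ and $\Psi''$, multiplied by any fixed polynomial, are $O(e^{-y/2})$. The numbers $y_1$ and $1/y_N$ are smaller than every power of $\eps$. In this way we get
\begin{equation}\label{eq:sums}
\sum_kr_k\Psi(y_k)=\ell+O(\ell'),\qquad\sum_kr_ke^{-y_k/4}=O(\ell),\qquad\sum_kr_ky_k^2e^{-2y_k}=\tfrac14\ell'\bigl(1+O(\eta)\bigr).
\end{equation}
By the first of these, the deviation of the weak line is
\[
\delta_{-N_0}=\Gamma-s\ell+O(s\ell')=x+O(\eta).
\]

Differentiation of $\delta_k=\Gamma-s\sum_{j>k}r_j\Psi(y_j)$ gives
\[
\dot\delta_k=e^{-\sigma}s\sum_{j>k}r_j\bigl(-y_j\Psi'(y_j)+O(\eta)\Psi(y_j)\bigr).
\]
For $j>k\ge1$ we have $r_j/\ell'(\xi_k)=h\bigl(1+O(\eta(y_j/y_k)^{1/4})\bigr)$. Therefore
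\[
d_k\dot\delta_k=h\,y_k\,s\Bigl(\Psi(y_k)+O\bigl(\eta y_k^{-1/4}e^{-y_k/4}\bigr)\Bigr)\qquad(k\ge1).
\]
The buses $k\le0$ contribute $O(e^{-\sigma}\eps^{-C})$ in total, which is $o(\eta s)$. Since $\int_y^\infty\Psi=-(1+2y)e^{-y}$, summation gives, for all $k\ge-N_0$,
\[
\sum_{j\ge k}d_j\dot\delta_j=s\Bigl(-(1+2y_k)e^{-y_k}+O\bigl(\eta e^{-y_k/8}\bigr)\Bigr).
\]

Let $P_k=\sum_{j\ge k}p_j$. This equals the last sum plus the force on the line that enters bus $k$. For $k>-N_0$, that force is $a_k\phi'(r_ks\Psi(y_k))=s\Psi(y_k)+O(\eta se^{-y_k})$. For the weak line it is $s+O(\eta)$. Hence
\[
P_k=s\Bigl(-4y_ke^{-y_k}+O\bigl(\eta e^{-y_k/8}\bigr)\Bigr)\quad(k>-N_0),\qquad P_{-N_0}=O(\eta).
\]
By (\ref{eq:slow}), (\ref{eq:sums}) and the triangle inequality,
\[
\Bigl(P_{-N_0}^2+\sum_{k>-N_0}\frac{P_k^2}{a_k}\Bigr)^{1/2}\le\sqrt{4c_0s^2\ell'}\,\bigl(1+O(\eta)\bigr)+O\bigl(\eta s\sqrt\ell\bigr)+O(\eta)\le\eps+O(\eta).
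\]
On a path, $\|f\|_*$ is the same expression with $\tilde p$ in place of $p$. As $d_*\to\infty$, we have $\tilde p_j\to p_j$ for $j\ne*$, uniformly on the compact time interval. For large $d_*$, the size of the disturbance is therefore at most $\eps+O(\eta)$.

\emph{Step 4: Beginning and end.} The lines other than the weak one contribute $O(s^2\ell)=O(s(\Gamma-x))$ to $\|u\|^2$. This is $O(\eps^4)$ at both ends of the time interval, since $x=O(\eps^4)$ at the beginning and $\Gamma-x=O(\eps^4)$ at the end. So the initial state is within $O(\eta)$ of $0$ in $\|\cdot\|$. The final state is within $O(\eta)$ of the state $u^\Gamma$ that has deviation $\Gamma$ on the weak line and $0$ on all others.

The map $\nabla V$ is $1$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. A sufficiently slow straight motion from $0$ to the initial state thus needs a disturbance of size only $O(\eta)$. Prepending this motion proves the first assertion.

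Now let $\Gamma=\gamma_m$. Then $u^\Gamma$ is an equilibrium. With a disturbance of size $O(\eta)$, we can move on slowly to the state with deviation $\Gamma+\eta$ on the weak line and $0$ on the others. There we switch the disturbance off. Since $\phi'<0$ on $(\Gamma,2\pi)$, from then on $V\le\phi(\Gamma+\eta)<\phi(\Gamma)$.

While the weak deviation lies in $[\Gamma,3\pi/2]$, the other lines hold energy at most $O(1)$. Their weights tend to infinity, so none of their deviations can reach $\pm\gamma_m$, and their energies stay nonnegative. Consequently the weak deviation cannot return to $\Gamma$.

If it never reached $3\pi/2$, the trajectory of the gradient system would be bounded and would have an equilibrium as a limit point. At an equilibrium of a tree, $\phi'$ vanishes on every line. The weak deviation would then be $\Gamma$, giving $V\ge\phi(\Gamma)$, a contradiction. So the weak deviation reaches $3\pi/2$, and the angle across that line exceeds $\pi$. \eproof

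\begin{thebibliography}{99}
\bibitem{Bacic} I. Ba\v ci\'c, C. Hartmann, P. C. B\"ottcher, D. Gross, A. Benigni, and D. Witthaut, ``Linear approximations provide rigorous conditions for phase locking in oscillator networks and power grids,'' arXiv:2610.24595, 2026.
\bibitem{Baillon} J.-B. Baillon, ``Caract\`ere born\'e de certains g\'en\'erateurs de semi-groupes lin\'eaires dans les espaces de Banach,'' \emph{C. R. Acad. Sci. Paris}, vol. 290, 1980.
\bibitem{BH} A. R. Bergen and D. J. Hill, ``A structure preserving model for power system stability analysis,'' \emph{IEEE Trans. Power App. Syst.}, vol. 100, 1981.
\bibitem{Chertkov} M. Chertkov, ``When gigawatts of computational load disappear: Cycle-space certificates for grid synchronization and transient stability,'' arXiv:2609.27989, 2026.
\bibitem{Desai} M. A. Desai, G. Valverde, and G. Hug, ``Loadability limits under periodic load forcing,'' arXiv:2608.21256, 2026.
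\bibitem{DB} F. D\"orfler and F. Bullo, ``Synchronization and transient stability in power networks and nonuniform Kuramoto oscillators,'' \emph{SIAM J. Control Optim.}, vol. 50, 2012.
\bibitem{DCB} F. D\"orfler, M. Chertkov, and F. Bullo, ``Synchronization in complex oscillator networks and smart grids,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 110, 2013.
\bibitem{DLC} K. Dvijotham, S. Low, and M. Chertkov, ``Convexity of energy-like functions: Theoretical results and applications to power system operations,'' arXiv:1501.04052, 2015.
\bibitem{JSW} B. Jacob, F. L. Schwenninger, and J. Wintermayr, ``A refinement of Baillon's theorem on maximal regularity,'' \emph{Studia Math.}, vol. 263, 2022.
\bibitem{JB} S. Jafarpour and F. Bullo, ``Synchronization of Kuramoto oscillators via cutset projections,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{LLV} A. Laddha, Y. T. Lee, and S. Vempala, ``Strong self-concordance and sampling,'' in \emph{Proc. STOC}, 2020.
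\bibitem{Lee} D. Lee, L. Aolaritei, T. L. Vu, and K. Turitsyn, ``Robustness against disturbances in power systems under frequency constraints,'' arXiv:1803.00817, 2018.
\bibitem{LA} W. Lu and F. M. Atay, ``Stability of phase difference trajectories of networks of Kuramoto oscillators with time-varying couplings and intrinsic frequencies,'' arXiv:1805.08457, 2018.
\bibitem{Moreau} J.-J. Moreau, ``Proximit\'e et dualit\'e dans un espace hilbertien,'' \emph{Bull. Soc. Math. France}, vol. 93, 1965.
\bibitem{SZ} O. Shamir and T. Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' in \emph{Proc. ICML}, 2013.
\bibitem{SDB} J. W. Simpson-Porco, F. D\"orfler, and F. Bullo, ``Synchronization and power sharing for droop-controlled inverters in islanded microgrids,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{ZG} M. Zamani and F. Glineur, ``Exact convergence rate of the last iterate in subgradient methods,'' arXiv:2307.11134, 2023.
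\bibitem{ZH} L. Zhu and D. J. Hill, ``Synchronization of power systems and Kuramoto oscillators: A regional stability framework,'' arXiv:1804.01644, 2018.
\end{thebibliography}

\end{document}
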